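# The limit laws of sample minimax values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which probability laws occur as limiting distributions of the root-$N$ normalized optimal value of a sample minimax problem whose objective obeys a functional central limit theorem. Write a law as that of $q(Z)$, with $Z$ standard normal and $q$ nondecreasing. It occurs if and only if $q$ is Lipschitz, has a continuous positive derivative wherever $q\ne0$, and satisfies $q(z)-zq'(z)\to0$ as $|z|\to\infty$. Each such law is attained exactly by a problem on a rectangle, in general nonconvex, with a $C^\infty$ population objective and a unique minimizer. For integrands with a square-integrable Lipschitz constant, the attainable densities on a compact interval away from zero, of mass strictly between zero and one, are exactly the positive Hölder functions. Matrix games with payoff variances at most $\sigma^2$ already approximate every law whose $q$ is $\sigma$-Lipschitz.

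**MSC2020 subject classifications:** Primary 62E20; secondary 60G15, 90C47.

## 1 Introduction

The optimal value of a sampled optimization problem is often not asymptotically normal. Limit theorems are given by Shapiro (1991) for minimization and by Shapiro (2008) for convex-concave minimax problems. Meitz and Shapiro (2025) treat minimax problems that are convex in the outer variable or have unique Lagrange multipliers. Loh (2026) obtains limits for minimax test statistics, and Fang and Santos (2019) develop inference for nonstandard limits of this kind.

We use the formulation of Meitz and Shapiro. Let $\Gamma\subset\mathbb R^n$ and $\Xi\subset\mathbb R^m$ be nonempty and compact, let $X,X_1,X_2,\dots$ be IID in $\mathcal X\subset\mathbb R^d$, and let $F:\mathcal X\times\Gamma\times\Xi\to\mathbb R$ be continuous. Put
$$f=\mathbb E F(X,\cdot,\cdot),\qquad \hat f_N=N^{-1}\sum_{j=1}^NF(X_j,\cdot,\cdot),\qquad V(\eta)=\min_{\gamma\in\Gamma}\max_{\xi\in\Xi}\eta(\gamma,\xi),$$
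and $\vartheta^*=V(f)$, $\hat\vartheta_N=V(\hat f_N)$. We call $\mu$ the *limit law* of the problem if $N^{1/2}(\hat\vartheta_N-\vartheta^*)\rightsquigarrow\mu$. Meitz and Shapiro stress that such laws are generally far from Gaussian. Our aim is to find exactly how far they can be.

Earlier work on the shape of such laws mostly concerns a single maximum. The supremum of a Gaussian process has a density apart from at most one atom (Tsirelson, 1975), and is distributed as a convex function of a normal variable (Ehrhard, 1983). Talagrand (1984) gives sharp tail bounds for Gaussian norms, and Rhee and Talagrand (1986) construct norms with unbounded densities. Beyond the convex case, Bogachev, Kosov and Popova (2021) give sufficient conditions for homogeneous functions of Gaussian vectors to have bounded densities. Peccati and Turchi (2021) prove anti-concentration bounds for the min-max of a finite Gaussian matrix. We know of no earlier description of the set of minimax limit laws, nor of a construction that attains a general prescribed law.

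For a law $\mu$ with distribution function $H$, let
$$q(z)=\inf\{t:H(t)\ge\Phi(z)\}$$
be its normal quantile-quantile curve, so that $q(Z)\sim\mu$. We write $\mu\in\mathcal Q$ if:

- **(Q1)** $q$ is Lipschitz;
- **(Q2)** on the set $\{q\neq0\}$, $q$ is continuously differentiable and $q'>0$;
- **(Q3)** $q(z)-zq'(z)\to0$ as $|z|\to\infty$.

The zero set of $q$ is an interval, so (Q3) makes sense. Our main result, Theorem 3.1, states that $\mathcal Q$ is exactly the set of limit laws of problems obeying a functional central limit theorem. At that level of generality, no further restriction on the limit law can be proved.

Section 2 shows that the three conditions are necessary, without assuming that $V$ is directionally differentiable. Condition (Q1) is a standard consequence of Gaussian isoperimetry. For the other two we combine Ehrhard's symmetrization with Talagrand's device of splitting off a finite-dimensional part.

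Section 3 contains the converse construction. The difficulty is that a directional derivative of $V$ is positively homogeneous, while $q$ is not. Norms of high-dimensional Gaussian vectors can stand in for constants, but each use introduces an error. We remove the error by an infinite sequence of corrections with summable Lipschitz constants.

The examples of Section 3 need not be convex, and need not satisfy the Lipschitz assumption of Meitz and Shapiro. Section 4 addresses both points. Under that assumption, Theorem 4.1 characterizes the attainable densities on compact intervals away from zero. Theorem 4.2 finds the weak closure of the limit laws of bilinear problems under a variance bound.

Throughout, $Z$ is standard normal with distribution function $\Phi$ and density $\phi$, and $\nu_k$ is the standard Gaussian measure on $\mathbb R^k$. We write $p=H'$. Homogeneous means positively homogeneous of degree one. The constant $C$ may change from line to line.

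## 2 Restrictions on the limit law

Our basic assumption is the following.

**Assumption 2.1.** The function $f$ is continuous, each $F(X,\gamma,\xi)$ has finite variance, and $N^{1/2}(\hat f_N-f)$ converges weakly in $C(\Gamma\times\Xi)$ to a centered Gaussian element $\mathcal F$.

### 2.1 Reduction to a Gaussian functional

Let $G$ be a centered Gaussian vector in a separable Banach space $\mathbb B$, with Cameron–Martin space $(\mathcal H,|\cdot|)$. Let $\sigma^2$ be the supremum of the variances of its linear functionals of norm one. For $G=\mathcal F$ this is $\max_{\gamma,\xi}\operatorname{Var}F(X,\gamma,\xi)$. We use three known facts, in which $A$ and $B$ are Borel sets.

**(G1)** For $v\in\mathcal H$ and $\varepsilon>0$, we have $\|v\|\le\sigma|v|$ and
$$P(\|G-v\|\le\varepsilon)\ge e^{-|v|^2/2}P(\|G\|\le\varepsilon)>0.$$
For any orthonormal basis $(e_j)$ of $\mathcal H$, the series $\sum Z_je_j$ with IID standard normal coefficients converges almost surely and has the law of $G$ (see Bogachev, 1998).

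**(G2)** If $P(G\in A)\ge\Phi(a)$ and $r\ge0$, then $P(G\in A+\{v:|v|\le r\})\ge\Phi(a+r)$ (Sudakov and Tsirelson, 1974; Borell, 1975).

**(G3)** If $P(G\in A)\ge\Phi(a)$, $P(G\in B)\ge\Phi(b)$ and $0<\lambda<1$, then
$$P(G\in\lambda A+(1-\lambda)B)\ge\Phi(\lambda a+(1-\lambda)b).$$
This is Ehrhard's inequality for general sets (Borell, 2003). It passes from finite dimensions to $\mathbb B$ by taking compact subsets and their finite-dimensional projections.

For $T:\mathbb B\to\mathbb R$, put $T_\lambda(\eta)=\lambda T(\eta/\lambda)$. Consider the condition
$$T\text{ is 1-Lipschitz},\qquad T(0)=0,\qquad T_\lambda(G)\sim\mu\ \text{ for all }\lambda>0.\tag{2.1}$$

**Lemma 2.1.** *Suppose Assumption 2.1 holds and the problem has limit law $\mu$. Then (2.1) holds with $G=\mathcal F$ for some $T$.*

*Proof.* The maps $\Delta_\tau(\eta)=(V(f+\tau\eta)-V(f))/\tau$ are 1-Lipschitz and vanish at zero. They satisfy
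$$|\Delta_\tau(\eta)-\Delta_{\tau'}(\eta)|\le2|1-\tau'/\tau|\,\|\eta\|.$$
Convergence in the bounded Lipschitz metric gives $\Delta_{N^{-1/2}}(\mathcal F)\rightsquigarrow\mu$. By the display, $\Delta_\tau(\mathcal F)\rightsquigarrow\mu$ as $\tau\downarrow0$. By separability, $\Delta_{\tau_j}$ converges pointwise to some $T$ along a sequence $\tau_j\downarrow0$. Then $\Delta_{\tau_j/\lambda}\to T_\lambda$ pointwise, which proves (2.1). ∎

For the rest of this section, assume (2.1) and exclude the trivial case $G=0$. Put
$$s=\sup_{0\ne v\in\mathcal H}\max\{T(v),0\}/|v|.$$
The next lemma replaces the level sets of $T$ by finite-dimensional sets that behave almost identically under dilation.

**Lemma 2.2.** *For each $\varepsilon>0$ there are $k$ and Borel sets $A_t\subset\mathbb R^k$, increasing in $t$, such that for $0<\lambda\le1$,*
$$H(\lambda t-(1-\lambda)\varepsilon)\le\nu_k(\lambda A_t)\le H(\lambda t+(1-\lambda)\varepsilon),\tag{2.2}$$
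*and $t<s|x|+\varepsilon$ for all $x\notin A_t$.*

*Proof.* Choose $k$ so that $W=\sum_{j\ge k}Z_je_j$ lies in $B=\{\|\cdot\|\le\varepsilon\}$ with probability at least $1/2$. For $x\in\mathbb R^{k-1}$ put $Lx=\sum_{j<k}x_je_j$, and define
$$u_t(x)=\Phi^{-1}\big(P(T(Lx+W)\le t)\big),\qquad A_t=\{(x,y):y\le u_t(x)\}.$$
For $b\in B$, the number $T_\lambda(\lambda Lx+\lambda w+(1-\lambda)b)$ is within $(1-\lambda)\varepsilon$ of $\lambda T(Lx+w)$. Apply (G3) to $W$, pairing $B$ first with $\{w:T(Lx+w)\le t\}$ and then with its complement. This gives
$$P\big(T_\lambda(\lambda Lx+W)\le\lambda t-(1-\lambda)\varepsilon\big)\le\Phi(\lambda u_t(x))\le P\big(T_\lambda(\lambda Lx+W)\le\lambda t+(1-\lambda)\varepsilon\big).$$
Integrating the variable $\lambda x$ against $\nu_{k-1}$ proves (2.2).

Now let $y>u_t(x)$. By (G2), there are $b\in B$ and $v\perp e_1,\dots,e_{k-1}$ with $|v|\le|y|$ and $T(Lx+v+b)>t$. Hence $t<s(|x|^2+y^2)^{1/2}+\varepsilon$. ∎

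### 2.2 Shape of the limit

**Theorem 2.1.** *If (2.1) holds, then $\mu\in\mathcal Q$ and $q$ is $\sigma$-Lipschitz. In particular, this is true of every limit law under Assumption 2.1.*

*Proof.* Applying (G2) to $\{T\le q(z)\}$ gives $q(z+r)\le q(z)+\sigma r$, which is (Q1). Replacing $T$ by $-T$ replaces $q(z)$ by $-q(-z)$. It therefore suffices to prove (Q2) where $q>0$, and (Q3) at $+\infty$.

*Condition (Q2).* Take the sets of Lemma 2.2 and put $J_t(\lambda)=\nu_k(\lambda A_t)$. This function is smooth in $\lambda$, with derivative bounded on $[1/2,1]$ uniformly in $t$. Also $J_t(1)=H(t)$ and
$$D(t):=J_t'(1)=\int_{A_t^c}(|x|^2-k)\,d\nu_k.$$
For $t>\varepsilon$ and small $\delta>0$, (2.2) gives
$$J_t\Big(1-\frac{\delta}{t-\varepsilon}\Big)\le H(t-\delta)\le J_t\Big(1-\frac{\delta}{t+\varepsilon}\Big).$$
So $H$ is locally Lipschitz on $(\varepsilon,\infty)$, and almost everywhere there
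$$|tp(t)-D(t)|\le\varepsilon p(t).\tag{2.3}$$
The function $D$ is continuous on $(\varepsilon,\infty)$, because the sets $A_t$ increase and their measure is continuous.

As $\varepsilon$ is arbitrary, $tp(t)$ is an $L^\infty$ limit of continuous functions on each compact subinterval of $(0,\infty)$. Thus $H$ is $C^1$ on $(0,\infty)$, and (2.3) holds for all $t>\varepsilon$. Where $q>0$ we have $H(q(z))=\Phi(z)$, so the Lipschitz bound gives $p(q(z))\ge\phi(z)/\sigma>0$. Hence $q'(z)=\phi(z)/p(q(z))$, proving (Q2).

*Condition (Q3) when $s>0$.* Given $\varepsilon,y>0$, choose $v$ with $T(v)/|v|>s-\varepsilon/(2y)$, and let $\lambda=y/|v|$. Then $T_\lambda>sy-\varepsilon$ on the ball of radius $\varepsilon/2$ about $\lambda v$. By (G1),
$$1-H(sy-\varepsilon)\ge P(\|G\|\le\varepsilon/2)\,e^{-y^2/2}.$$
As $z\to\infty$, take $y=z+o(1)$ so that the right side equals $e^{-z^2/2}>\Phi(-z)$. Then $q(z)>sy-\varepsilon$. Therefore $\liminf(q(z)-sz)\ge0$.

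Fix $\varepsilon\le1$, put $t=q(z)$, and let $M$ be the $\nu_k$-average of $|x|^2$ over $A_t^c$. For large $z$ this set has measure $\Phi(-z)$, and
$$(z-2\varepsilon/s)^2\le\big((t-\varepsilon)/s\big)^2\le M\le(z+\varepsilon)^2+o(1).$$
The middle inequality comes from Lemma 2.2. The last holds because $\int_{|x|>z+\varepsilon}|x|^2d\nu_k=o(\Phi(-z))$.

Thus, for all sufficiently large $z$, we have $t=O(z)$ and $M-k=z^2+O(\varepsilon z)$, with constants depending only on $s$. Since $D(t)=(M-k)\Phi(-z)$, (2.3) and Mills' ratio give
$$zq'(z)=\frac{z\phi(z)}{p(t)}=(t+O(\varepsilon))\frac{z^2+O(1)}{M-k}=q(z)+O(\varepsilon).$$

*Condition (Q3) when $s=0$.* Here $T\le0$ on the closure of $\mathcal H$, so $q\le0$. If $q$ has a zero, it vanishes eventually. Otherwise, choose $b$ with $P(\|G\|\le\varepsilon)\ge\Phi(-b)$. Applying (G3) to $\{T\ge q(z)\}$ and this ball gives
$$q(\lambda z+(1-\lambda)b)\ge\lambda q(z)-(1-\lambda)\varepsilon.$$
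Differentiating at $\lambda=1$ gives $(z-b)q'(z)-q(z)\le\varepsilon$. Hence $0\le zq'(z)-q(z)\le2\varepsilon$ for $z\ge2|b|$. ∎

We record some consequences of the definition of $\mathcal Q$. Suppose $\mu\in\mathcal Q$ charges $(0,\infty)$. Condition (Q3) says that $(q/z)'=o(z^{-2})$, so
$$q(z)=sz+o(1),\qquad q'(z)=s+o(1/z)\qquad(z\to\infty)\tag{2.4}$$
for some $s>0$. If $q$ is everywhere positive, (Q3) also forces $q(-\infty)=0$. So in all cases $p$ is continuous and positive on $(0,\infty)$. By Mills' ratio, the hazard rate satisfies
$$\kappa(t):=\frac{p(t)}{1-H(t)}=\frac t{s^2}+o(1)\qquad(t\to\infty).\tag{2.5}$$

## 3 Problems with a prescribed limit law

We now construct a problem for each $\mu\in\mathcal Q$.

### 3.1 Preliminaries

A *gauge* is a random variable $R=\|G\|$ with $\mathbb ER\le2$, where $G$ is a nonzero centered Gaussian vector in a separable Banach space. A gauge is almost surely positive, is unbounded, and has finite moments. By Theorem 2.1 it has no atoms.

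The basic example is $S_d=|Z^{(d)}|/\mathbb E|Z^{(d)}|$, with $Z^{(d)}$ standard normal in $\mathbb R^d$. Gaussian concentration gives an absolute constant $c>0$ with
$$P(|S_d-1|\ge u)\le2e^{-cdu^2}.\tag{3.1}$$

**Lemma 3.1.** *Let $\omega:(0,\frac12]\to(0,1)$ be nondecreasing and let $K\ge4$. There is a gauge $R$ with $P(R\le r)\le\omega(r)$ for $r\le\frac12$, and $P(|R-1|\ge u)\le e^{-Ku^2}$ for $u\ge1/K$.*

*Proof.* For $j\ge0$, take independent $S_{d_j}$ with $d_j$ so large that the bound in (3.1) is at most $2^{-j-1}\omega(2^{-j-2})e^{-Ku^2}$ for $u\ge1/K$. Then $R=\max_j2^{-j}S_{d_j}$ is the norm of a Gaussian vector in a $c_0$-sum of Euclidean spaces.

If $2^{-j-2}<r\le2^{-j-1}$, then $R\le r$ implies $S_{d_j}\le1/2$. If $|R-1|\ge u$, then $|S_{d_j}-1|\ge u$ for some $j$. These observations give both bounds, and the second bound gives $\mathbb ER\le2$. ∎

A *tolerance* is a continuous function $w:(0,\infty)\to(0,\infty)$ with $w(t)\ge e^{-Ct^2}$ for large $t$. It may decay arbitrarily fast at zero.

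**Lemma 3.2.** *Let $u:(0,\infty)^2\to[0,\infty)$ be continuous, with $u(t,1)=0$. Suppose $u(t,r)\le M(t)$, where $M$ is positive, continuous, and bounded on $[1,\infty)$. Suppose also that, for some $0<a<b$, $u(t,r)=0$ whenever $t$ and $t/r$ are both below $a$ or both above $b$. Then for every tolerance $w$ there is a gauge with $\mathbb Eu(t,R)\le w(t)$ for all $t>0$.*

*Proof.* Use Lemma 3.1 with $\omega(r)=\min\{\frac12,\min_{ar\le t\le a/2}w(t)/M(t)\}$. For $t\le a/2$,
$$\mathbb Eu(t,R)\le M(t)P(R\le t/a)\le w(t).$$
For $t\ge2b$,
$$\mathbb Eu(t,R)\le M(t)P(R\ge t/b)\le M(t)e^{-Kt^2/(4b^2)},$$
which is at most $w(t)$ when $K$ is large. On $[a/2,2b]$, the expectation tends to zero uniformly as $K\to\infty$. ∎

**Definition 3.1.** A random variable is *homogeneous* if it has the form $S(Z,R_0,R_1,\dots)$, where the $R_k$ are gauges, all arguments are independent, and the following holds. For some summable positive weights $a_k$, the function $S$ is homogeneous on the cone $\{(x,r):r_k>0,\ \sum a_kr_k<\infty\}$, and is Lipschitz there for the norm $|x|+\sum a_k|r_k|$.

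Each newly chosen gauge below is independent of all earlier variables. The next proof starts from the classical representation of a Lipschitz function as a minimax of affine functions (cf. Evans, 1984).

**Lemma 3.3.** *Let $Y$ be homogeneous. Then $Y=T(G)$ for a Lipschitz homogeneous $T$ and a centered Gaussian $G$, so its law is in $\mathcal Q$. This law is the limit law of a problem satisfying Assumption 2.1 and*
$$\Gamma=[-1,1],\quad\Xi=[0,1],\quad f\in C^\infty,\quad\arg\min_\gamma\max_\xi f=\{0\},\quad F-f\text{ does not depend on }\gamma.\tag{3.2}$$

*Proof.* Write $R_k=\|G_k\|$. Then $G=(Z,G_0,G_1,\dots)$ is Gaussian in the separable space $\mathbb B$ with norm $C(|x|+\sum a_k\|g_k\|)$. For large $C$, the function $S(x,\|g_0\|,\|g_1\|,\dots)$ extends by continuity to a homogeneous 1-Lipschitz $T$ on $\mathbb B$. Theorem 2.1 applies to it.

By the Banach–Mazur theorem, embed $\mathbb B$ isometrically in $C[0,\frac13]$. Extend each $x$ to $[0,1]$ by $x(\xi+\frac23)=-x(\xi)$ and linear interpolation. Then $\max x=\|x\|$ for $x\in\mathbb B$.

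Let $(y_j)$ be a sequence all of whose tails are dense in $\mathbb B$. Choose polynomials $b_j(\xi)$ with $0\le b_j-T(y_j)+y_j\le1/j$. For $x\in\mathbb B$ and $\theta\ge0$,
$$\max(x+\theta b_j)\ge T(\theta y_j)+\|x-\theta y_j\|\ge T(x),\qquad\inf_j\max(x+b_j)=T(x).\tag{3.3}$$

For $i\ge1$, take smooth functions $\alpha_{i1},\dots,\alpha_{ii}\ge0$, each with maximum one, with disjoint supports in $I_i=(2^{-i},2^{1-i})$. Define
$$f(\gamma,\xi)=\beta(\gamma)+\sum_ih_i\sum_{j\le i}\alpha_{ij}(\gamma)b_j(\xi).$$
Here $h_i\downarrow0$ so fast that the $i$th term has $C^i$ norm at most $2^{-i}$. The function $\beta$ is smooth, vanishes at zero, is positive elsewhere, and is at most $h_{i+1}/i$ on $I_i$. A sum of sufficiently small bump functions has these properties.

Then $f\in C^\infty$ and $f(0,\cdot)=0$. By (3.3), $\max_\xi f(\gamma,\xi)\ge\beta(\gamma)$, so zero is the unique minimizer and $V(f)=0$. For $h_{i+1}\le\tau\le h_i$,
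$$T(x)\le V(f+\tau x)/\tau\le\min_{j\le i}\max(x+b_j)+1/i.$$
The lower bound follows from (3.3), and the upper bound by choosing $\gamma$ with $h_i\alpha_{ij}(\gamma)=\tau$. Thus $V(f+\tau x)/\tau\to T(x)$.

Finally, there is a continuous bijection $\iota$ from a Borel set $\mathcal X\subset\mathbb R$ onto $\mathbb B$, and its inverse is Borel (Kechris, 1995, 7.9 and 15.2). Put $X=\iota^{-1}(G)$ and $F(x,\gamma,\xi)=f(\gamma,\xi)+\iota(x)(\xi)$. Then $F$ is continuous, and $N^{1/2}(\hat f_N-f)$ has the law of $G$ for every $N$. The limit law is that of $T(G)$. ∎

It remains to find a homogeneous variable with a given law. Let $\mathcal Q_+$ consist of the laws in $\mathcal Q$ carried by $[0,\infty)$, other than the point mass at zero.

### 3.2 Matching the law near zero

Near zero, the density of a law in $\mathcal Q_+$ can be unbounded, oscillate, or decay arbitrarily fast. We treat this region first.

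**Lemma 3.4.** *Let $\mu\in\mathcal Q_+$, let $\pi=\mu(\{0\})$, and let $w$ be a tolerance. There is a homogeneous $Y\ge0$ with $P(Y=0)=\pi$ whose density differs from $p$ by at most $w$ on some interval $(0,\delta)$. If $\pi>0$, then for any gauge $R_0$ fixed in advance we can arrange that $\{Y=0\}=\{Z\le cR_0\}$ for a constant $c$.*

*Proof. Step 1: an exact but inhomogeneous representation.* Define
$$U=\ell t+v\rho(t,R_0),\qquad\Pi(t,v)=\mathbb E\Phi(U),$$
with the following choices.

- If $\pi>0$, let $\rho(t,r)=r$ and $\ell=\inf_{0<t\le1}p(t)$. This is positive by (Q1).
- If $\pi=0$, let $\rho(t,r)=(r-t)_+$ and $\ell=1$. The gauge $R_0$ is chosen below.

In both cases $\Pi$ is $C^1$, with
$$\Pi_t=\mathbb E[\phi(U)(\ell+v\rho_t)],\qquad\Pi_v=\mathbb E[\phi(U)\rho]\in(0,2].$$
Both derivatives are Lipschitz in $v$, uniformly for $t\le1$. Indeed, since $v\rho=U-\ell t$, the $v$-derivatives of the integrands are bounded by $C(1+R_0^2)$.

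We claim that for all small $t>0$ there is $v(t)$ with
$$\Pi(t,v(t))=H(t),\qquad\Pi_t(t,v(t))\le p(t),\tag{3.4}$$
and that $v(t)<0$ when $\pi=0$. If $\pi>0$, this holds because $\Pi(t,\cdot)$ has range $(0,1)$ and $\Pi_t\le\ell$.

Suppose $\pi=0$. By (Q3),
$$\beta(y):=\sup_{y'\ge y}\big(q(-y')+y'q'(-y')\big)^{1/2}\downarrow0\qquad(y\to\infty).$$
By Lemma 3.1, choose $R_0$ with $P(R_0\le2\beta(y))\le\Phi(-y)/2$ for all large $y$. Put $t=q(-y)$ and $\beta=\beta(y)$. For large $y$ we have $t\le\beta\le1/4$, and
$$\Pi\big(t,-(y+2)/\beta\big)\le\tfrac12\Phi(-y)+\Phi(-y-1)<\Phi(-y)=H(t)<\Pi(t,0).$$
So the equation in (3.4) has a solution in $(-(y+2)/\beta,0)$. At this solution, concavity of $\phi\circ\Phi^{-1}$ and Jensen's inequality give $\mathbb E\phi(U)\le\phi(y)$. Therefore
$$\Pi_t\le\Big(1+\frac{y+2}\beta\Big)\phi(y)\le\frac{y\phi(y)}{\beta^2}\le\frac{\phi(y)}{q'(-y)}=p(t).$$
This proves the claim.

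By the implicit function theorem and (3.4), $v$ is $C^1$ and nondecreasing on some interval $(0,2\delta]$, with $\delta\le1/4$. Its limit $c=v(0+)$ satisfies $P(Z\le cR_0)=\pi$. In particular, $c=-\infty$ exactly when $\pi=0$.

*Step 2: homogenization.* Keep $v$ on $(0,\delta]$, and cut off $v'$ continuously so that $v$ equals a constant $v_\infty$ on $[2\delta,\infty)$. If $\pi=0$, then $v_\infty<0$. Splitting $v'$ by a dyadic partition of unity gives
$$v=v_\infty+\sum_{k\ge1}v_k.$$
Each $v_k$ is $C^1$, nondecreasing, constant below $2^{-k-1}$, and zero above $2^{1-k}$. For positive $r=(r_0,r_1,\dots)$ with $\sum2^{-k}r_k<\infty$, put
$$W(t,r)=v_\infty+\sum_{k\ge1}v_k(t/r_k),\qquad\Lambda(t,r)=\ell t+W(t,r)\rho(t,r_0).$$
The sum is locally finite for $t>0$, and $W(0+,r)=c$.

All three terms of $\Lambda_t=\ell+W\rho_t+W_t\rho$ are nonnegative. So $\Lambda(\cdot,r)$ increases strictly from $cr_0$ to $\infty$. Moreover,
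$$\Lambda_t\ge\ell,\qquad|\Lambda_{r_0}|\le C\Lambda_t,\qquad|\Lambda_{r_k}|\le2^{1-k}\Lambda_t\quad(k\ge1).\tag{3.5}$$
For the middle bound, $W$ is bounded when $\pi>0$, and $|\Lambda_{r_0}|=W\rho_t$ when $\pi=0$. For the last, $t/r_k\le2^{1-k}$ whenever $v_k'(t/r_k)\neq0$.

The function $S(x,r)=\inf\{t>0:\Lambda(t,r)\ge x\}$ is homogeneous. To see that it is Lipschitz, take $t>S(x,r)$ and
$$\Delta=C\Big(|x-x'|+\sum_{k\ge0}2^{-k}|r_k-r_k'|\Big),$$
with $C$ large. Along the segment from $(t,x,r)$ to $(t+\Delta,x',r')$, the function $\Lambda-x$ is piecewise $C^1$, and it is nondecreasing by (3.5). Hence $S(x',r')\le t+\Delta$.

For any gauges $R_1,R_2,\dots$, the variable $Y=S(Z,R)$ is therefore homogeneous, and $\{Y=0\}=\{Z\le cR_0\}$.

*Step 3: the density.* Since $W$ does not involve $r_0$, we have $P(Y\le t)=\mathbb E\Pi(t,W(t,R))$. So $Y$ has density
$$\tilde p=\mathbb E[\Pi_t(t,W)+\Pi_v(t,W)W_t].$$
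On $(0,\delta)$ we also have $p=\Pi_t(t,v)+\Pi_v(t,v)v'$. The bounds in Step 1 give
$$|\tilde p(t)-p(t)|\le C(1+v'(t))\sum_{k\ge1}\mathbb Eu_k(t,R_k),$$
where
$$u_k(t,r)=|v_k(t/r)-v_k(t)|+|v_k'(t/r)/r-v_k'(t)|.$$
Lemma 3.2 applies to $u_k$, with $M(t)=C_k(1+1/t)$. Choose $R_k$ for the tolerance $2^{-k}w/(C(1+v'))$. ∎

### 3.3 Removing the remaining error

Let $\mathcal G$ be the set of $C^1$ maps $\psi$ of $[0,\infty)$ such that $\psi(0)=0$, $\inf\psi'>0$, and $\psi(t)-t\psi'(t)\to0$ as $t\to\infty$. As in (2.4), $\psi'$ then has a finite limit at infinity. Put
$$\|g\|_*=\sup|g'|+\sup_t|g(t)-tg'(t)|,\qquad[\psi]=\|\psi-\mathrm{id}\|_*.$$
We will use the identity
$$g(\chi)-t(g\circ\chi)'=\big(g(\chi)-\chi g'(\chi)\big)+g'(\chi)(\chi-t\chi').\tag{3.6}$$
It shows that $\mathcal G$ is a group, that its elements map $\mathcal Q_+$ into itself, and that $\|g\circ\chi\|_*\le(1+[\chi])\|g\|_*$.

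**Lemma 3.5.** *For $\mu\in\mathcal Q_+$ and $\varepsilon>0$ there is a tolerance $w$ with the following property. Let $\tilde\mu\in\mathcal Q_+$ have the same mass at zero as $\mu$, and let $\psi=H^{-1}\circ\tilde H$ be the increasing map carrying $\tilde\mu$ to $\mu$.*

*(i) If $|\tilde p-p|\le w$ near zero, then $\psi\in\mathcal G$.*

*(ii) If $|\tilde p-p|\le w$ on $(0,\infty)$, then also $[\psi]\le\varepsilon$.*

*Proof.* Fix $\delta\in(0,\frac12)$. By (2.5), choose $t_1\ge2$ such that $|\kappa(t)-t/s^2|\le\delta$ and $\kappa(t)\ge\max\{1,t/(2s^2)\}$ for $t\ge t_1-1$.

The function $p\circ H^{-1}$ is continuous and positive on $(H(0),1)$. By uniform continuity on compact sets, there is a positive nondecreasing function $\eta$ on $(0,t_1]$ such that
$$|H(u)-H(t)|\le\eta(t)\quad\Longrightarrow\quad|p(t)/p(u)-1|\le\delta t/t_1^2.$$
Choose a tolerance with
$$w(t)\le\min\{\eta(t)/t_1,\ \delta tp(t)/t_1^2\}\quad(t\le t_1),\qquad w(t)\le\delta p(t)/t^2\quad(t\ge t_1).$$
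This is possible by (2.5).

If $t\le t_1$ and $|\tilde p-p|\le w$ on $(0,t]$, then $|H(\psi(t))-H(t)|\le\eta(t)$. Since $\psi'(t)=\tilde p(t)/p(\psi(t))$, we obtain
$$|\psi'(t)-1|\le3\delta t/t_1^2.\tag{3.7}$$
In particular, $\psi'(0+)=1$. At infinity, the relation $\psi\circ\tilde q=q$, together with (2.4) and (3.6), shows that $\psi'$ has a positive limit and $\psi-t\psi'\to0$. This proves (i).

For (ii), let $t\ge t_1$. Both $\tilde p/p$ and $(1-\tilde H)/(1-H)$ are within $\delta/t^2$ of one at $t$. Hence $|\int_t^{\psi(t)}\kappa|\le2\delta/t^2$, so $|\psi(t)-t|\le\delta$. It follows that
$$\psi'(t)=\tilde\kappa(t)/\kappa(\psi(t))=1+O(\delta/t).$$
Together with (3.7), this gives $[\psi]=O(\delta)$, with a constant depending only on $s$. Take $\delta$ small. ∎

**Proposition 3.1.** *Let $Y\ge0$ be homogeneous and not almost surely zero, and let $\psi\in\mathcal G$. There is a homogeneous $Y'\ge0$ that has exactly the law of $\psi(Y)$ and satisfies $\{Y'=0\}=\{Y=0\}$.*

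*Proof.* First, each $\psi\in\mathcal G$ is a $\|\cdot\|_*$ limit of elements of $\mathcal G$ that are linear near zero and near infinity. To see this, write
$$\psi(t)=\psi'(0)t+g_0(t)=\psi'(\infty)t+g_\infty(t).$$
At zero, $g_0=o(t)$ and $g_0'\to0$. At infinity, $g_\infty\to0$ and $tg_\infty'\to0$. Let $\beta$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Then $\psi-\beta(jt)g_0-(1-\beta(t/j))g_\infty$ converges to $\psi$ as $j\to\infty$.

Set $Y_0=Y$ and $\psi_0=\psi$. We construct homogeneous $Y_k$ and maps $\psi_k\in\mathcal G$ such that $\psi_k(Y_k)$ has the law of $\psi(Y)$ and $[\psi_k]\le2^{-k}$.

Suppose step $k-1$ is complete, and let $\varepsilon\le2^{-k}$. Choose $\theta_k\in\mathcal G$, linear near zero and infinity, with $\|\theta_k-\psi_{k-1}\|_*\le\varepsilon$. For a new gauge $R$, put
$$Y_k=R\,\theta_k(Y_{k-1}/R).$$
The function $\Psi_k(y,r)=r\theta_k(y/r)$ satisfies
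$$|\partial_y\Psi_k-1|\le[\theta_k],\qquad|\partial_r\Psi_k|\le[\theta_k].\tag{3.8}$$
So $Y_k$ is homogeneous, with the same zero set as $Y_{k-1}$.

Let $\zeta=\theta_k^{-1}$, and let $p$ be the density of $Y_{k-1}$. On $(0,\infty)$, the density of $Y_k$ is
$$\mathbb E\big[p(R\zeta(t/R))\,\zeta'(t/R)\big].$$
The density of $\theta_k(Y_{k-1})$ is the same expression with $R=1$. The absolute difference of the two integrands satisfies Lemma 3.2, with $M(t)=C\max_{[t/C,Ct]}p$, because $\zeta$ is linear at both ends.

By Lemmas 3.2, 3.3 and 3.5, we can therefore choose $R$ so that the increasing map $\chi$ from the law of $Y_k$ to that of $\theta_k(Y_{k-1})$ lies in $\mathcal G$ and has $[\chi]\le\varepsilon$. Put $\psi_k=\psi_{k-1}\circ\zeta\circ\chi$. Then $\psi_k(Y_k)$ has the required law, and
$$[\psi_k]\le\|(\psi_{k-1}-\theta_k)\circ\zeta\circ\chi\|_*+[\chi]\le\varepsilon(1+[\zeta])(1+\varepsilon)+\varepsilon.$$
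By (3.6), $[\zeta]$ stays bounded as $\varepsilon\to0$. A small $\varepsilon$ thus gives $[\psi_k]\le2^{-k}$ and completes the step.

We have $[\theta_k]\le[\psi_{k-1}]+2^{-k}$, which is summable. For $y>0$, the ratio $\Psi_k(y,r)/y$ is positive and within $[\theta_k]$ of one. Hence the successive compositions of the $\Psi_k$ converge pointwise to a homogeneous function that is positive exactly when $y>0$. By (3.8), this function has Lipschitz constant at most $\prod(1+[\theta_k])$ for the norm $|y|+\sum([\theta_k]+2^{-k})|r_k|$.

Thus $Y'=\lim Y_k$ is homogeneous. Finally, $\psi_k(Y_k)\to Y'$ almost surely, which identifies its law. ∎

### 3.4 Characterization of the limit laws

The preceding results combine to give the main theorem.

**Theorem 3.1.** *For a probability law $\mu$ on $\mathbb R$, the following are equivalent.*

*(a) $\mu$ is the limit law of a minimax problem satisfying Assumption 2.1.*

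*(b) $\mu$ is the limit law of such a problem that also satisfies (3.2).*

*(c) $\mu$ is the law of $T(G)$, for a centered Gaussian vector $G$ in a separable Banach space and a Lipschitz homogeneous $T$.*

*(d) $\mu\in\mathcal Q$.*

*Proof.* Clearly (b) implies (a). By Theorem 2.1, each of (a) and (c) implies (d); for (c), rescale the norm first. By Lemma 3.3, it remains to find a homogeneous variable with a given law $\mu\in\mathcal Q$. For the point mass at zero, take $Y=0$.

If $\mu\in\mathcal Q_+$, take $w$ from Lemma 3.5 and then $Y$ from Lemma 3.4. By Lemma 3.5(i), some $\psi\in\mathcal G$ carries the law of $Y$ to $\mu$. Proposition 3.1 completes this case. Laws on $(-\infty,0]$ follow by a change of sign.

If $\mu$ charges both open half-lines, its positive and negative parts have laws in $\mathcal Q_+$ with atoms at zero. Construct $Y^+$ from $Z$ and $Y^-$ from $-Z$ as above, using the same $R_0$. Then
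$$\{Y^+>0\}=\{Z/R_0>c_+\},\qquad\{Y^->0\}=\{Z/R_0<-c_-\}.$$
The two probabilities sum to at most one, and $Z/R_0$ has an everywhere positive density. So the events are disjoint, and the homogeneous variable $Y^+-Y^-$ has law $\mu$. ∎

**Example 3.1.** Let $g$ be positive and continuous on a compact interval, with integral less than one. Extend it to a positive continuous probability density that equals $\phi$ outside a bounded set. Then $q$ is $C^1$, $q'>0$, and $q(z)=z$ for large $|z|$. So $g$ is part of a limiting density. In particular, a limiting density can be nowhere differentiable on a prescribed interval, or have infinitely many modes, even though $f\in C^\infty$ and the minimizer is unique.

**Remark 3.1.** Some simple laws are excluded. A normal limit law must have mean zero, because its mean equals $q-zq'$. By (2.4), the only limit law with bounded support is the point mass at zero.

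## 4 Lipschitz and bilinear integrands

We next ask how much of this freedom remains under the standing assumption of Meitz and Shapiro (2025). We add to it a finite variance at one point.

**Assumption 4.1.** Almost surely, $F(X,\cdot,\cdot)$ is Lipschitz with a square-integrable constant, and $F(X,\gamma,\xi)$ has finite variance for some $(\gamma,\xi)$.

This implies Assumption 2.1 (van der Vaart, 1998, Example 19.7). Away from zero, its only local effect is to replace continuity by Hölder continuity.

**Theorem 4.1.** *Let $I$ be a compact interval with $0\notin I$, and let $g$ be continuous on $I$ with $0<\int_Ig<1$. The following are equivalent.*

*(a) Some problem satisfying Assumption 4.1 has a limit law with density $g$ on $I$.*

*(b) $g$ is positive and Hölder continuous with some positive exponent.*

*The problem can be chosen to satisfy (3.2), except that $\Xi=[0,1]^m$ with $m$ depending on the exponent.*

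*Proof.* By a change of sign in $T$ or $Y$, we may assume $I\subset(0,\infty)$.

*Necessity.* Positivity was shown after Theorem 2.1. In Lemma 2.2, let $e_1,\dots,e_{k-1}$ span the covariance functions of $\mathcal F$ at the points of a $\delta$-net of $\Gamma\times\Xi$. Then $k\le C\delta^{-(n+m)}$, and $W$ vanishes on the net. The increments of $W$ have standard deviation at most $C$ times the distance. Dudley's entropy bound gives $\mathbb E\|W\|\le C\delta\sqrt{\log(1/\delta)}$ for small $\delta$. So we may take $k\le C\varepsilon^{-2(n+m)}$.

By Cauchy–Schwarz, $|D(t)-D(t')|^2\le2k|H(t)-H(t')|$. For $t,t'\in I$ and small $\varepsilon$, (2.3) now gives
$$|tp(t)-t'p(t')|\le C\varepsilon+C\varepsilon^{-(n+m)}|t-t'|^{1/2}.$$
Optimizing over $\varepsilon$ proves Hölder continuity.

*Sufficiency, Step 1: a first approximation.* Let $g$ have Hölder exponent $2\alpha\le1$. Extend it to a positive probability density on $[0,\infty)$, with the same exponent, that equals $2\phi$ near zero and infinity. Its distribution function is $H=2\Phi\circ\zeta-1$, where $\zeta$ is a $C^{1,2\alpha}$ diffeomorphism equal to the identity near both ends.

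Take a compact interval $J\subset(0,\infty)$ and a smooth $\chi$ supported in $J$, with $\chi=1$ on $I$. Let $\mathcal K$ be the set of functions supported in $J$ with $C^{1,\alpha}$ norm at most $\delta\le1$. Successive differences of mollifications at scales $c2^{-k}$ decompose $u\in\mathcal K$ linearly as $\sum_{k\ge1}u_k$. The $u_k$ are supported in a fixed compact subset of $(0,\infty)$, and
$$\|u_k\|_{C^1}\le C\delta2^{-k\alpha},\qquad\|u_k\|_{C^3}\le C4^k.$$
Fix $\delta$ so small that $\sum\|u_k'\|_\infty\le1/2$ for all $u\in\mathcal K$.

Let $\zeta_1$ be a mollification of $\zeta$, let $R_0=S_{d_0}$, and put $Y_0=R_0\zeta_1^{-1}(|Z|/R_0)$. Its distribution function
$$H_0(t)=2\,\mathbb E\Phi(R_0\zeta_1(t/R_0))-1$$
is smooth on $(0,\infty)$, with positive derivative. As $d_0\to\infty$, it converges to $2\Phi\circ\zeta_1-1$ locally uniformly with all derivatives. We can thus make $H_0^{-1}\circ H$ tend to the identity in $C^1(J)$ while staying bounded in $C^{1,2\alpha}(J)$. By interpolation, we can fix $H_0$ with
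$$\|\chi\cdot(H_0^{-1}\circ H-\mathrm{id})\|_{C^{1,\alpha}}\le\delta/2.\tag{4.1}$$

*Step 2: an exact correction.* Let $R_k=S_{64^kd}$ for $k\ge1$. For $u\in\mathcal K$, put
$$\Lambda_u(t,r)=t+\sum_{k\ge1}r_ku_k(t/r_k).$$
Its $t$-derivative lies in $[\frac12,\frac32]$, and its $r_k$-derivative is bounded by $C2^{-k\alpha}$. So the solution $Y_u$ of $\Lambda_u(Y_u,R)=Y_0$ is homogeneous, with weights $2^{-k\alpha}$. Its distribution function is $H_u(t)=\mathbb EH_0(\Lambda_u(t,R))$.

Write $e=\Lambda_u(\cdot,R)-\mathrm{id}-u$. For $t\in J$, the term $ru_k(t/r)$ vanishes unless $r$ lies in a fixed compact subset of $(0,\infty)$. Hence
$$\|e\|_{C^2(J)}\le\Delta:=C\sum_k4^k|R_k-1|,$$
and $(\mathbb E\Delta^3)^{1/3}\le Cd^{-1/2}$ by (3.1). The error
$$E_u:=H_u-H_0\circ(\mathrm{id}+u)=\mathbb E\Big[e\int_0^1H_0'(\mathrm{id}+u+\tau e)\,d\tau\Big]$$
has $C^{1,\alpha}(J)$ norm at most $C\,\mathbb E[\Delta(1+\Delta)^2]$, since the argument of $H_0'$ stays in $[t/2,3t/2]$. This bound tends to zero as $d\to\infty$, uniformly on $\mathcal K$.

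By (4.1), for large $d$ the map
$$u\mapsto\chi\cdot\big(H_0^{-1}\circ(H-E_u)-\mathrm{id}\big)$$
sends $\mathcal K$ into itself. In the uniform norm, $\mathcal K$ is compact and convex, and the map is continuous by dominated convergence. Schauder's theorem gives a fixed point $u$. For this $u$ we have $H_u=H$ on $I$.

*Step 3: a Lipschitz integrand.* List $Z$ and the normal coordinates of $R_0,R_1,\dots$ in order as $Z_1,Z_2,\dots$. The indices in block $k$ are at most $C64^k$, and $R_k$ is 2-Lipschitz for the maximum norm on its block. So $Y_u$ is a homogeneous function of $(Z_j)$ that is Lipschitz for the norm $\sup_jj^{-a}|z_j|$, where $a=\alpha/12$. Take $\mathbb B=\{z:j^{-a}z_j\to0\}$, with a suitable multiple of this norm.

Let $m>2/a$. Since $\sum j^{-am/2}<\infty$, the cube $[0,1]^m$ contains disjoint balls $B_j^\pm$ of radii $cj^{-a/2}$ for some $c>0$. (Place them in dyadic cubes, in decreasing order of size.) Let $\beta_j^\pm$ be the tent functions of height one on these balls. The map
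$$z\mapsto C\sum_jj^{-a}z_j(\beta_j^+-\beta_j^-)$$
embeds $\mathbb B$ isometrically in $C([0,1]^m)$, with maximum equal to norm. The image of $(Z_j)$ has Lipschitz constant at most $C\sup_jj^{-a/2}|Z_j|$, which is square-integrable. Using this embedding in the proof of Lemma 3.3 gives the required problem. ∎

Our last result concerns *matrix games*: $F(X,\gamma,\xi)=\gamma^\top X\xi$ on a product of simplices, with $X$ a centered Gaussian matrix. These problems satisfy the hypotheses of Shapiro (2008) and of Theorem 2.1 in Meitz and Shapiro (2025).

**Theorem 4.2.** *Fix $\sigma>0$, and consider problems satisfying Assumption 2.1 with $\operatorname{Var}F(X,\gamma,\xi)\le\sigma^2$ everywhere. The weak closure of their limit laws is the set of laws whose curve $q$ is $\sigma$-Lipschitz. Matrix games of unrestricted size, under the same variance bound, give the same closure.*

*Proof.* One inclusion follows from Theorem 2.1, since weak convergence implies convergence of quantile functions at continuity points.

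For the other, multiplying $q$ by a number just below one lets us assume that it is $\sigma'$-Lipschitz with $\sigma'<\sigma$. Then $q(z)=\inf_y\{q(y)+\sigma'|z-y|\}$. So $q$ is a pointwise limit of functions of the form
$$\tilde q(z)=\min_{i\le i_0}\max_{j=\pm1}(j\sigma'z+c_{ij}).$$
Let $B=\max|c_{ij}|$, and take further independent standard normals $Z_l,Z_k'$ for $k,l\le d$. Define
$$A(i,k;j,l)=j\sigma'Z+\frac{(B+c_{ij})Z_l-BZ_k'}{\sqrt{2\log d}}.$$
For large $d$, all these variances are at most $\sigma^2$. Since $\max_lZ_l/\sqrt{2\log d}\to1$ in probability, $\min_{i,k}\max_{j,l}A\to\tilde q(Z)$ in probability.

Form a matrix $X$ whose rows are the pairs $(i,k)$ and whose columns are all maps $(i,k)\mapsto(j,l)$, with entries given by $A$. The column of best responses dominates all others, so the value in mixed strategies is $\min_{i,k}\max_{j,l}A$. Mixing does not increase the largest variance. Here $f=0$, and $N^{1/2}\hat\vartheta_N$ has the law of this value for every $N$. ∎

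**Remark 4.1.** The point mass at one, the normal law with mean one and variance $\sigma^2$, and the uniform law on $[0,\sigma\sqrt{2\pi}]$ all lie in this closure. By Remark 3.1, none of them is a limit law.

## 5 Conclusion

Under a functional central limit theorem, conditions (Q1)–(Q3) describe exactly the limit laws of sample minimax values. Smoothness of the population objective and uniqueness of its minimizer impose no further restriction. A Lipschitz integrand adds only Hölder continuity on compact intervals away from zero. Under a variance bound, convexity and concavity do not change the weak closure. We have not determined the exact class for convex-concave problems, or the global class under Assumption 4.1.
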